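\documentclass[12pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}
\hypersetup{colorlinks,linkcolor=blue,citecolor=blue}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\title[Convergence for Fully Trainable Variational Quantum Eigensolvers]{Convergence Analysis of Gradient Methods for Fully Trainable Variational Quantum Eigensolvers near the Over-parameterization Threshold}
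\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The variational quantum eigensolver (VQE) trains a quantum circuit to minimize the energy of a $d\times d$ Hamiltonian. Simulations indicate that training succeeds once the number of parameters is comparable to the dimension of the set of reachable states, which is $2d-2$ for a universal circuit. However, the existing quantitative guarantees from random initialization place an independent Haar-random unitary between any two trainable gates. In this paper, we treat fully trainable circuits of one- and two-qubit rotations with uniformly random initial angles. We prove that gradient descent (GD) converges to a ground state with $\tO(\kappa^7d)$ parameters, where $\kappa$ is the spectral ratio of the Hamiltonian. The dependence on $d$ is optimal up to logarithms. For natural gradient descent (NGD) in continuous time, $\tO(d)$ parameters suffice, and $\kappa$ enters only through logarithms. Finally, consider any periodic circuit of Pauli rotations whose dynamical Lie algebra contains the Hamiltonian. We show that perturbed GD approaches the lowest reachable energy with polynomially many parameters and iterations in the dimension of that algebra, regardless of $d$.
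\end{abstract}

\maketitle

\section{Introduction}

Parameterized quantum circuits, also called quantum neural networks, are the basic trainable models of quantum machine learning. Their best known use is the variational quantum eigensolver (VQE) \cite{peruzzo}, in which the rotation angles of a circuit are adjusted to minimize the energy of its output state. The loss is non-convex, and minimizing it is NP-hard in general \cite{bittel}. Nevertheless, simulations show a sharp transition: beyond a certain number of parameters, randomly initialized gradient methods find a global minimum \cite{kiani,wiersema,larocca}. In \cite{larocca}, this transition is linked to the point where the quantum Fisher information reaches its maximal rank. That rank is at most $2d-2$ for states in $\C^d$, and at most the dimension of the Lie algebra generated by the gates.

The first convergence proof for over-parameterized VQE is due to You, Chakrabarti and Wu \cite{you}. It concerns a surrogate model in which consecutive trainable gates are separated by independent Haar-random unitaries, and it needs a number of parameters that is a high power of $d$. Section 1.4 of \cite{you} leaves three directions open: treating other parameterizations, finding the true threshold, and obtaining polynomial bounds for structured circuits. We address these three questions for circuits in which every gate is a trainable Pauli rotation.

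Our starting point is the analysis of physics-informed neural networks by Xu et al.\ \cite{xu}. They write a training step exactly as a term governed by the Gram matrix plus a remainder. They control the remainder through the stability of the Jacobian with respect to each neuron, instead of the whole weight vector. They then use natural gradient descent (NGD) to cancel the Gram matrix. We follow this plan, with blocks of consecutive gates in the role of neurons. Two new difficulties arise. The gates are dependent and act on one another, so the Jacobian does not stay near its initial value. In addition, the energy has a critical point at every eigenvector, and a random initial state has overlap only about $d^{-1/2}$ with the ground state. Near the threshold, our bound on the remainder is far larger than this overlap.

\subsection{Contributions}
Our results are as follows.
\begin{itemize}
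\item For a fully trainable nearest-neighbor circuit on $n$ qubits, with $d=2^n$, we prove that plain gradient descent (GD) from uniformly random angles converges to a ground state of any given Hamiltonian with $p=\tO(\kappa^7d)$ parameters. Here $\kappa$ is the spectral ratio. Since $2d-2$ parameters are necessary, this determines the threshold up to a factor $\mathrm{poly}(n)$ whenever $\kappa\le\mathrm{poly}(n)$. Without any gap assumption, $\tO(\gamma^{-7}d)$ parameters give energy error $\gamma$.

\item For NGD in continuous time, we show that $p=\tO(d)$ suffices, with only logarithmic dependence on $\kappa$.

\item For an arbitrary periodic circuit of Pauli rotations whose Lie algebra $\fg$ contains the Hamiltonian, we show that perturbed GD comes within $\gamma$ of the lowest reachable energy with $\mathrm{poly}(\dim\fg,1/\gamma)$ parameters and iterations. For free-fermion circuits this is polynomial in $n$.
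\end{itemize}

\subsection{Related Works}

\textbf{Over-parameterized quantum circuits.} The rank of the Fisher information is studied in \cite{larocca}, and the distribution of local minima in a random model in \cite{anschuetz}. These results describe the landscape and do not follow a training trajectory. For independent Haar layers, \cite{you} proved convergence of gradient flow. As restated in \cite{laif}, the requirement is $p\gtrsim\kappa^4d^4Z^{-3}\log d$, where $Z\lesssim1/d$ for a normalized generator. The closest work to ours is the recent report \cite[Section 10.30.68]{laif}, which lowers this requirement and records the lower bound $2d-2$. It uses a restricted isometry over rank-two matrices and follows the circuit block by block. Both ideas also appear below, and we claim no priority for them. Its result is stated for gradient flow with independent Haar layers, each of which takes on the order of $d^2$ elementary gates to implement. Our circuits have one elementary gate per parameter. In \cite{wiedmann}, convergence from almost every initial point is proved under two hypotheses: the Jacobian is surjective everywhere, and the iterates do not escape to infinity. That result gives no rate, and its first hypothesis is not known to hold for products of rotations. We need neither hypothesis.

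\textbf{Optimizers.} Convergence through the stability of a Gram matrix is standard for wide classical networks \cite{du}, and the form we use comes from \cite{xu}. The quantum natural gradient and its relation to imaginary-time evolution are due to \cite{stokes,mcardle}. The idea that the initial points which stay near a saddle form a thin set appears in the analysis of perturbed GD \cite{jin}. We prove a statement of this kind for the whole trajectory of unperturbed GD. For linear functions on adjoint orbits, the absence of spurious local minima is classical \cite{dkv}, and we need a quantitative version.

\textbf{Restricted isometries.} For independent Pauli measurements, the low-rank restricted isometry property was proved in \cite{liu}, building on \cite{rv}. We extend it to dependent measurements and to test matrices that change along the circuit. The proof borrows the use of mistake bounds to count approximations \cite{zhang} and the use of predictable covers for martingales \cite{rst}. Related mistake bounds for quantum states appear in \cite{aaronson}. The second-moment analysis of random circuits goes back to \cite{harrowlow,bhh}.

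\subsection{Notations}
We write $[p]=\{1,\dots,p\}$. For vectors, $\|\cdot\|$ is the Euclidean norm, and $\langle x,y\rangle=x^*y$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. The letters $C$ and $c$ denote large and small positive universal constants, which may change between occurrences. Given a failure probability $\delta\in(0,1)$, we set
\[\ell=\log(2dp/\delta).\]
The symbol $\tO$ hides powers of logarithms of the quantities involved, and hence powers of $n=\log_2d$.

\subsection{Organization of this Paper}
Section \ref{sec:setup} describes the model. Sections \ref{sec:gd} and \ref{sec:ngd} give the results for GD and NGD on universal circuits, and Section \ref{sec:lie} treats circuits with a general Lie algebra. Section \ref{sec:lim} lists the limitations and Section \ref{sec:concl} concludes. All proofs are in the Appendix.

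\section{Problem Setup}\label{sec:setup}

Let $d\ge2$, and let $M$ be a fixed non-scalar Hermitian $d\times d$ matrix. We shift and scale $M$ so that its smallest eigenvalue is $0$ and its largest is $1$. The spectral ratio $\kappa$ is the reciprocal of its smallest positive eigenvalue. The ground space $\ker M$ may have any dimension. We consider circuits
\begin{equation}\label{eq:circuit}
U(\theta)=V_0e^{-i\theta_1P_1}V_1\cdots e^{-i\theta_pP_p}V_p,
\end{equation}
where the $P_j$ are traceless Hermitian matrices with $\|P_j\|\le1$ and the $V_j$ are untrained unitaries. Given a fixed unit vector $\phi$, the loss is the energy $E=\langle\psi,M\psi\rangle$ of $\psi=U(\theta)\phi$. The initial parameter is denoted by $\theta^0$.

A \emph{Pauli circuit} is the case where $d=2^n$, all $V_j=I$, the sequence $(P_j)$ repeats a list of $K$ distinct non-identity Pauli strings periodically, and the $\theta^0_j$ are independent and uniform on $[0,2\pi)$. The \emph{nearest-neighbor circuit} is the Pauli circuit on $n\ge2$ qubits whose list consists of
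\[\sigma^x_k,\ \sigma^z_k\quad(k\in[n]),\qquad \sigma^z_k\sigma^z_{k+1}\quad(k\in[n-1]),\]
in any order. The \emph{Haar-layer circuit} of \cite{you} is the case where all $P_j$ equal some $P\ne0$ and the $V_j$ are independent Haar unitaries.

It is convenient to center the coordinates at $\theta^0$. Let $B_j$ be the product of the factors to the left of the $j$-th rotation in $U(\theta^0)$, and put $H_j=B_jP_jB_j^*$. For a scale $m>0$ specified later, let $w=\sqrt m(\theta-\theta^0)$ and
\[W_k(w)=e^{-iw_1H_1/\sqrt m}\cdots e^{-iw_kH_k/\sqrt m},\qquad G_k(w)=W_kH_kW_k^{-1},\]
with $W_0=I$. Then $U(\theta)=W_p(w)U(\theta^0)$. With $\psi^0=U(\theta^0)\phi$, define
\[\psi(w)=W_p\psi^0,\quad \rho(w)=W_p\psi^0(\psi^0)^*W_p^{-1},\quad E(w)=\tr(M\rho),\quad \Omega(w)=i[M,\rho].\]
All these functions are holomorphic on $\C^p$. The partial Jacobians, the transposed Jacobian and the partial Gram operators are
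\[\cJ_k(w)a=\frac1{\sqrt m}\sum_{j\le k}a_jG_j,\qquad \cA(w)X=\frac1{\sqrt m}\big(\tr(G_jX)\big)_{j\in[p]},\qquad \cK_k(w)=\cJ_k(w)\cA(w).\]
Differentiation gives
\begin{equation}\label{eq:deriv}
DW_k(w)[a]=-i(\cJ_k(w)a)W_k(w),\qquad \nabla E(w)=\cA(w)\Omega(w).
\end{equation}
GD starts from $w(0)=0$ and iterates
\begin{equation}\label{eq:gd}
w(t+1)=w(t)-\eta\nabla E(w(t)).
\end{equation}
This is ordinary GD on the angles $\theta$ with learning rate $\eta/m$.

\section{Improved Results of GD for Universal Circuits}\label{sec:gd}

We use only the following two properties of the random initialization.

\begin{assumption}\label{as:main}
(1) There are $\nu\in(0,1]$ and an integer $\tau\ge1$ such that, almost surely, for all $j>\tau$ and all traceless Hermitian $X$,
\[\left|\E\left[\tr(H_jX)^2\mid H_1,\dots,H_{j-\tau}\right]-\nu\|X\|_F^2\right|\le\|X\|_1^2/p.\]
(2) For each fixed $a\in\R^p$, replacing $\theta^0$ by $\theta^0+a$ does not change the law of $(H_1,\dots,H_p,\psi^0)$.
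\end{assumption}

\begin{lemma}\label{lem:examples}
The nearest-neighbor circuit satisfies Assumption \ref{as:main} with $\nu=d/(d^2-1)$ and $\tau\le Cn^3\log(dp)$. The Haar-layer circuit satisfies it with $\nu=\tr(P^2)/(d^2-1)$ and $\tau=1$.
\end{lemma}

In Sections \ref{sec:gd} and \ref{sec:ngd} we set $m=\nu p$. This number plays the role of the network width, and it is about $p/d$ for the nearest-neighbor circuit.

Note that $\tr(G_jX)=\tr(H_jW_j^{-1}XW_j)$. Thus, away from the initialization, each $H_j$ is tested against a different matrix. We therefore measure how much a sequence of test matrices moves across blocks of gates. For $j\in[p]$, let $\pi(j)$ be $j$ minus the largest power of two dividing $j$. For a sequence $Z=(Z_0,\dots,Z_p)$ of matrices, define the norm
\[N(Z)=\Big(\|Z_0\|_1^2+\sum_{j=1}^p\|Z_j-Z_{\pi(j)}\|_1^2\Big)^{1/2}.\]
The blocks $(\pi(j),j]$ are the dyadic blocks of the Rademacher--Menshov inequality. The next two lemmas control the Gram operators at the initialization and during training.

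\begin{lemma}\label{lem:rip}
Let Assumption \ref{as:main} hold, let $\eps\in(0,1]$, and put $\Lambda=C\tau\ell^5$. With probability at least $1-\delta/2$, for every interval $I\subset[p]$ and every sequence $Z$ of traceless Hermitian matrices,
\begin{equation}\label{eq:rip}
\Big|\sum_{j\in I}\tr(H_jZ_j)^2-\nu\sum_{j\in I}\|Z_j\|_F^2\Big|\le\eps\nu\sum_{j\in I}\|Z_j\|_F^2+\frac\Lambda\eps N(Z)^2.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:stab}
There is a universal $c_0\in(0,1]$ with the following property. Let $R\ge1$, suppose that \eqref{eq:rip} holds, and let
\begin{equation}\label{eq:width}
m\ge C\tau\ell^6R^2/\eps^2.
\end{equation}
Put $\cT=\{w\in\C^p:\|\mathrm{Re}\,w\|<R,\ \|\mathrm{Im}\,w\|<c_0\}$. Then for all $w\in\cT$, $k\in[p]$, $a\in\C^p$ and all traceless complex $X$ with $\|X\|_1\le1$:

(1) $\|W_k(w)^{\pm1}\|\le2$, $\|\cA(w)X\|\le C$ and $\|\cJ_k(w)a\|\le C\|a\|$;

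(2) the sequence $X_j=W_j(w)^{-1}XW_j(w)$ satisfies $N((X_j)_j)\le CR$;

(3) $\|\cK_k(w)X-\frac kpX\|\le C\eps$.
\end{lemma}

\begin{remark}
In \cite{du,xu}, the Gram matrix is stable because the Jacobian barely moves. Here the matrices $G_j$ may change by a constant amount, but the quadratic form $\tr(X^2)$ is invariant under conjugation, so only the motion within blocks matters. We allow complex $w$ because Cauchy's estimates then show that the derivative of the error in (3) is also $\mathcal O(\eps)$.
\end{remark}

These estimates lead to our main result.

\begin{theorem}\label{thm:gd}
Let Assumption \ref{as:main} hold and let $T\ge1$. Suppose that
\[p\ge C\nu^{-1}\tau T^7\ell^6,\qquad 0<\eta\le cT^{-3},\]
and put $t_*=\lceil T/\eta\rceil$. Then with probability at least $1-\delta$, GD satisfies the following.

(1) $E(w(t_*))\le C\ell/T$.

(2) If $T\ge C\kappa\ell$, then $w(t)$ converges to a global minimizer, and for all $t\ge t_*$,
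\[E(w(t))\le\Big(1-\frac\eta{4\kappa}\Big)^{t-t_*}.\]
\end{theorem}

Taking $T=C\kappa\ell$ and using Lemma \ref{lem:examples} gives the following consequence.

\begin{corollary}\label{cor:nn}
For the nearest-neighbor circuit, let $p\ge Cdn^3\kappa^7\ell^{14}$ and $\eta=c(\kappa\ell)^{-3}$. With probability at least $1-\delta$, GD converges to a ground state, and it reaches energy $\gamma\in(0,1)$ within $C\kappa^4\ell^3(\ell+\log(1/\gamma))$ iterations.
\end{corollary}

\begin{remark}
The factor $d$ cannot be improved, by the dimension count also noted in \cite{laif}. If $p<2d-2$, the states produced by \eqref{eq:circuit} form a null set in projective space. For almost every unit vector $v$, the circuit then almost surely cannot produce the ground state of $M=I-vv^*$, for which $\kappa=1$.
\end{remark}

\begin{remark}\label{rem:overlap}
The usual way to pass the saddle points is to make the error terms smaller than the initial overlap $\alpha$ with a ground state. In our proof this would require $p\ge C\nu^{-1}\tau T^3\ell^6/\alpha^2$ with $T=C\kappa\log(2/\alpha)$; see the end of Appendix \ref{app:gd}. For Haar layers one can take $\alpha^2=\delta/d$. For fixed $\delta$, this already improves on \cite{you} for every $\kappa$, but it is at least quadratic in $d$. Theorem \ref{thm:gd} avoids the loss by differentiating the whole trajectory with respect to its starting point. The errors may exceed the initial overlap, but they cancel it only for a thin set of starting points.
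\end{remark}

\section{Convergence of NGD for Universal Circuits}\label{sec:ngd}

The requirement in Corollary \ref{cor:nn} is nearly linear in $d$, but it deteriorates when the gap is small. NGD removes this polynomial dependence on $\kappa$.

For real $w$, regard $\psi(w)^\perp$ as a real Euclidean space. Define the Jacobian $J(w):\R^p\to\psi(w)^\perp$ and the residual $u(w)\in\psi(w)^\perp$ by
\[J(w)a=(I-\rho)D\psi(w)[a],\qquad u(w)=(M-E(w))\psi(w).\]
Then $J^TJ$ is the Fubini--Study metric and $\nabla E=2J^Tu$. The quantum natural gradient flow \cite{stokes} is $w'=-\frac12(J^TJ)^+\nabla E$, where $+$ denotes the pseudo-inverse. When $J$ is surjective, it takes the form used in \cite{xu}:
\begin{equation}\label{eq:ngd}
w'(t)=-J^T(JJ^T)^{-1}u,\qquad w(0)=0.
\end{equation}

\begin{theorem}\label{thm:ngd}
Let Assumption \ref{as:main} hold and let $p\ge C\nu^{-1}\tau\ell^7\log(2\kappa\ell)$. With probability at least $1-\delta$, the Jacobian stays surjective along \eqref{eq:ngd}, the flow exists for all $t\ge0$ and converges to a global minimizer, and
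\[E(w(t))\le Cp\delta^{-2}e^{-2t/\kappa}.\]
\end{theorem}

\begin{remark}
For the nearest-neighbor circuit, $p=2^n\mathrm{poly}(n)$ is therefore enough even if the gap is as small as $2^{-\mathrm{poly}(n)}$. A small gap makes training slow, but it adds very little to the distance traveled by the parameters.
\end{remark}

\section{Convergence of Perturbed GD for Structured Circuits}\label{sec:lie}

We now take an arbitrary Pauli circuit, which need not satisfy Assumption \ref{as:main}. Let $\cQ$ be the smallest set of Pauli strings, taken up to phase, that contains $P_1,\dots,P_K$ and contains $P_kQ$ whenever $Q\in\cQ$ anticommutes with $P_k$. Let $\fg$ be the real span of $\cQ$ and let $D=|\cQ|$. Then $i\fg$ is the dynamical Lie algebra, that is, the Lie algebra generated by the $iP_k$. Let $\mathcal G$ be the corresponding connected group. At any depth, the energy is at least
\[E_*=\inf_{V\in\mathcal G}\langle V\phi,MV\phi\rangle.\]
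In this section we set $m=p$ and use the perturbed GD of \cite{jin}:
\begin{equation}\label{eq:pgd}
w(t+1)=w(t)-\eta\big(\nabla E(w(t))+z(t)\big),\qquad z(t)\sim\mathcal N(0,r^2I/p)\ \text{i.i.d.}
\end{equation}

\begin{theorem}\label{thm:lie}
Consider any Pauli circuit, any input $\phi$, and any $M\in\fg+\R I$. Let $\gamma\in(0,1)$ and $p\ge(2D/(\gamma\delta))^C$. There are $\eta$ and $r$, depending only on $D,\gamma,\delta,p$, such that with probability at least $1-\delta$, the iteration \eqref{eq:pgd} started at $w(0)=0$ satisfies
\[E(w(t))\le E_*+\gamma\quad\text{for some }t\le\big(2D\gamma^{-1}\log(3p/\delta)\big)^C.\]
\end{theorem}

\begin{remark}
The bounds involve neither $d$ nor a spectral gap. For the list $\sigma_k^z$, $\sigma_k^x\sigma_{k+1}^x$, we have $D=n(2n-1)$, and $\fg$ consists of the free-fermion Hamiltonians, including the open transverse-field Ising chain. A ground state is reachable from $|0\cdots00\rangle$ or from $|0\cdots01\rangle$ \cite[Section 2.4]{wiedmann}. Running from both inputs therefore gives energy $\gamma$ with $\mathrm{poly}(n,1/\gamma)$ parameters and iterations. In contrast, the ansatz-dependent bound of \cite{you} is polynomial in the dimension of the invariant subspace containing the input, which here is $2^{n-1}$.
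\end{remark}

\begin{remark}
Some condition on $M$ is to be expected. For the list $\sigma^x_k,\sigma^z_k$, we have $D=3n$ and the circuit produces product states from a product input. Minimizing a two-body Hamiltonian over these states contains MaxCut; see also \cite{bittel}.
\end{remark}

\section{Limitations}\label{sec:lim}
We assume access to exact gradients. The results do not reduce the measurement cost caused by barren plateaus \cite{mcclean}, and universal circuits still need exponentially many parameters in $n$. We have not optimized the powers of $\kappa$, $\ell$ and $D$, and we do not obtain the constant in the numerically observed threshold of about $2d$. NGD is analyzed only in continuous time. Theorem \ref{thm:lie} uses injected noise and does not cover angles shared between several gates. We report no experiments.

\section{Conclusion and Discussion}\label{sec:concl}
We have shown that randomly initialized circuits of local rotations can be trained to a ground state with nearly as few parameters as the dimension count allows. For GD this holds when the gap is inverse polynomial in the number of qubits, and for NGD it holds even for exponentially small gaps. For Pauli circuits whose Lie algebra contains the Hamiltonian, a polynomial in the dimension of that algebra suffices. It remains open whether GD really needs more parameters as $\kappa$ grows, and whether Theorem \ref{thm:lie} holds without noise and with $\tO(D)$ parameters.

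\begin{thebibliography}{99}
\bibitem{aaronson} S. Aaronson, X. Chen, E. Hazan, S. Kale, and A. Nayak, ``Online learning of quantum states,'' in \emph{NeurIPS}, 2018.
\bibitem{anschuetz} E. R. Anschuetz, ``Critical points in quantum generative models,'' in \emph{ICLR}, 2022.
\bibitem{bcl} K. Ball, E. A. Carlen, and E. H. Lieb, ``Sharp uniform convexity and smoothness inequalities for trace norms,'' \emph{Invent. Math.}, vol. 115, 1994.
\bibitem{bittel} L. Bittel and M. Kliesch, ``Training variational quantum algorithms is NP-hard,'' \emph{Phys. Rev. Lett.}, vol. 127, 2021.
\bibitem{bhh} F. G. S. L. Brand\~ao, A. W. Harrow, and M. Horodecki, ``Local random quantum circuits are approximate polynomial-designs,'' \emph{Comm. Math. Phys.}, vol. 346, 2016.
\bibitem{du} S. S. Du, X. Zhai, B. P\'oczos, and A. Singh, ``Gradient descent provably optimizes over-parameterized neural networks,'' in \emph{ICLR}, 2019.
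\bibitem{dkv} J. J. Duistermaat, J. A. C. Kolk, and V. S. Varadarajan, ``Functions, flows and oscillatory integrals on flag manifolds and conjugacy classes in real semisimple Lie groups,'' \emph{Compositio Math.}, vol. 49, 1983.
\bibitem{harrowlow} A. W. Harrow and R. A. Low, ``Random quantum circuits are approximate 2-designs,'' \emph{Comm. Math. Phys.}, vol. 291, 2009.
\bibitem{jin} C. Jin, P. Netrapalli, R. Ge, S. M. Kakade, and M. I. Jordan, ``On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points,'' \emph{J. ACM}, vol. 68, 2021.
\bibitem{kiani} B. T. Kiani, S. Lloyd, and R. Maity, ``Learning unitaries by gradient descent,'' arXiv:2001.11897, 2020.
\bibitem{kostant} B. Kostant, ``On convexity, the Weyl group and the Iwasawa decomposition,'' \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, vol. 6, 1973.
\bibitem{larocca} M. Larocca, N. Ju, D. Garc\'ia-Mart\'in, P. J. Coles, and M. Cerezo, ``Theory of overparametrization in quantum neural networks,'' \emph{Nat. Comput. Sci.}, vol. 3, 2023.
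\bibitem{liu} Y.-K. Liu, ``Universal low-rank matrix recovery from Pauli measurements,'' in \emph{NeurIPS}, 2011.
\bibitem{mcardle} S. McArdle et al., ``Variational ansatz-based quantum simulation of imaginary time evolution,'' \emph{npj Quantum Inf.}, vol. 5, 2019.
\bibitem{mcclean} J. R. McClean et al., ``Barren plateaus in quantum neural network training landscapes,'' \emph{Nat. Commun.}, vol. 9, 2018.
\bibitem{peruzzo} A. Peruzzo et al., ``A variational eigenvalue solver on a photonic quantum processor,'' \emph{Nat. Commun.}, vol. 5, 2014.
\bibitem{rst} A. Rakhlin, K. Sridharan, and A. Tewari, ``Sequential complexities and uniform martingale laws of large numbers,'' \emph{Probab. Theory Related Fields}, vol. 161, 2015.
\bibitem{rv} M. Rudelson and R. Vershynin, ``On sparse reconstruction from Fourier and Gaussian measurements,'' \emph{Comm. Pure Appl. Math.}, vol. 61, 2008.
\bibitem{laif} S. Senge, ``LAIF: Autoresearch for the rest of us. A framework for open computational problems, with its results of October and November 2026,'' arXiv:2612.01141, 2026.
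\bibitem{stokes} J. Stokes, J. Izaac, N. Killoran, and G. Carleo, ``Quantum natural gradient,'' \emph{Quantum}, vol. 4, 2020.
\bibitem{wiedmann} M. Wiedmann, D. Burgarth, G. Dirr, T. Schulte-Herbr\"uggen, E. Malvetti, and C. Arenz, ``On the convergence of the variational quantum eigensolver and quantum optimal control,'' arXiv:2509.05295, 2025.
\bibitem{wiersema} R. Wiersema et al., ``Exploring entanglement and optimization within the Hamiltonian variational ansatz,'' \emph{PRX Quantum}, vol. 1, 2020.
\bibitem{xu} X. Xu, T. Du, W. Kong, B. Shan, Y. Li, and Z. Huang, ``Convergence analysis of natural gradient descent for over-parameterized physics-informed neural networks,'' arXiv:2408.00573, 2024.
\bibitem{you} X. You, S. Chakrabarti, and X. Wu, ``A convergence theory for over-parameterized variational quantum eigensolvers,'' arXiv:2205.12481, 2022.
\bibitem{zhang} T. Zhang, ``Covering number bounds of certain regularized linear function classes,'' \emph{J. Mach. Learn. Res.}, vol. 2, 2002.
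\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Section \ref{sec:gd}}\label{app:gd}

Put $h=\lfloor\log_2p\rfloor+2\le C\ell$ and $I_j=(\pi(j),j]$. We use two properties of these blocks. First, the chain $j,\pi(j),\pi(\pi(j)),\dots,0$ has at most $h$ elements. Second, the blocks containing a given index have distinct lengths, all powers of two. Hence there are at most $h$ of them, with total length at most $2p$.

\subsection{Proof of Lemma \ref{lem:examples}}
\begin{proof}
Part (2) of the assumption follows from the shift invariance of the uniform angles in the first case, and of the Haar measure in the second. For a Haar unitary $V$ and traceless Hermitian $P,X$, the standard second-moment formula is
\begin{equation}\label{eq:haar}
\E\,\tr(VPV^*X)^2=\frac{\tr(P^2)}{d^2-1}\|X\|_F^2.
\end{equation}
In the Haar-layer circuit, $B_j$ is Haar distributed given $H_1,\dots,H_{j-1}$, which proves part (1) in that case.

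For the nearest-neighbor circuit, consider averages of the map $Y\mapsto(V\otimes V)Y(V\otimes V)^*$. Write $\Pi_P$ for the average over $V=e^{-i\theta P}$ with $\theta$ uniform. Write $\Pi_{k,k+1}$ for the Haar average on qubits $k,k+1$, and $\Pi$ for the Haar average on all qubits. These are orthogonal projectors for the Frobenius inner product.

The five generators supported on qubits $k,k+1$ generate $\mathfrak{su}(4)$. Thus the sum of their operators $I-\Pi_P$ has the same kernel as $I-\Pi_{k,k+1}$. Both act on a tensor factor of fixed dimension, so this sum dominates $c(I-\Pi_{k,k+1})$. Summing over $k$ and applying Lemma \ref{lem:bhh} gives
\[\sum_{k=1}^K(I-\Pi_{P_k})\succeq c(I-\Pi).\]
Given the first $j-\tau$ angles, the expectation of $H_j\otimes H_j$ is the conjugate by $B_{j-\tau+1}^{\otimes2}$ of
\begin{equation}\label{eq:twirl}
\Pi_{P_{j-\tau+1}}\cdots\Pi_{P_{j-1}}(P_j\otimes P_j).
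\end{equation}
Any $K$ consecutive factors contain every generator. By Lemma \ref{lem:proj}, the Frobenius distance from \eqref{eq:twirl} to the invariant matrix $\Pi(P_j\otimes P_j)$ is at most $d(1-c/K^2)^{\lfloor(\tau-1)/K\rfloor/2}$. Since $K=3n-1$, this is at most $1/p$ for some $\tau\le Cn^3\log(dp)$. Now pair with $X\otimes X$, whose trace norm is $\|X\|_1^2$, and use \eqref{eq:haar} and the tower property.
\end{proof}

\subsection{Proof of Lemma \ref{lem:rip}}
\begin{proof}
By homogeneity let $N(Z)=1$, so that $\|Z_j\|_1\le\sqrt h$. The indices $j\le\tau$ contribute at most $\tau h$ to the left side of \eqref{eq:rip}, so we may assume $\tau<p$ and discard them. Split the other indices into residue classes modulo $\tau$. It suffices to prove the estimate for one class $j_1<j_2<\cdots$, with $C\ell^5$ in place of $\Lambda$ and failure probability $\delta/(2p)$.

\emph{Step 1: Reduction to finite sets.} Let $\mu_s$ be the conditional law of $H_{j_s}$ given $H_{j_1},\dots,H_{j_{s-1}}$. By the tower property, it satisfies the estimate in Assumption \ref{as:main}(1). We generate the sequence as follows, without changing its law. At stage $s$, draw $n_0=\lceil4d^2p^4/\delta\rceil$ independent \emph{candidates} from $\mu_s$, and then choose $H_{j_s}$ uniformly among them. Let $\E_s$ denote the average over these candidates.

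We have $\|H\otimes H\|_F^2\le d^2$. By Chebyshev's inequality and a union bound, with probability at least $1-\delta/(4p)$, the matrix $\E_s[H\otimes H]$ is within $1/p$ of its $\mu_s$-mean in Frobenius norm for every $s$. On this event,
\begin{equation}\label{eq:cand}
\left|\E_s\tr(HZ_{j_s})^2-\nu\|Z_{j_s}\|_F^2\right|\le2h/p\quad\text{for all $s$ and $Z$.}
\end{equation}

\emph{Step 2: Short descriptions.} Let $Y_0=Z_0$ and $Y_j=Z_j-Z_{\pi(j)}$. On tuples $S=(S_0,\dots,S_p)$ of Hermitian matrices, put
\[\langle Y,S\rangle=\sum_j\tr(Y_jS_j),\qquad \Phi(S)=\frac12\sum_j\|S_j\|_q^2,\]
where $\|\cdot\|_q$ is the Schatten norm with $q=2+\log d$. Since $N(Z)=1$, we have $\langle Y,S\rangle\le\sqrt{2\Phi(S)}$. Hence the potential $\Phi(S)-\langle Y,S\rangle$ is at least $-1/2$.

Let $a(s,H)$ be the tuple with $H$ at each position of the chain of $j_s$ and zero elsewhere. Then
\[f(s,H):=\tr(HZ_{j_s})=\langle Y,a(s,H)\rangle.\]
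Candidates satisfy $\|H\|_q\le e$. With $\beta=e^2hq$, Lemma \ref{lem:bcl} gives, for real $x$,
\[\Phi(S+xa)\le\Phi(S)+x\langle\nabla\Phi(S),a\rangle+\beta x^2/2,\qquad a=a(s,H).\]
Consequently, if $|\langle\nabla\Phi(S)-Y,a\rangle|>\gamma$, one of the updates $S\leftarrow S\pm(\gamma/\beta)a$ lowers the potential by at least $\gamma^2/(2\beta)$.

For $k\in[h]$, run the following procedure with $\gamma_k=2^{-k}\sqrt h$. Start at $S=0$ and go through the stages in order. At stage $s$, perform such updates until $g_k(s,H)=\langle\nabla\Phi(S),a(s,H)\rangle$ is within $\gamma_k$ of $f(s,H)$ for every candidate $H$ of that stage. Over all stages there are at most $\beta/\gamma_k^2$ updates. Define $f_0=0$ and $f_k=\mathrm{sign}(g_k)(|g_k|-\gamma_k)_+$. With $\gamma_0=\sqrt h$, on all candidates and for $0\le k\le h$,
\begin{equation}\label{eq:soft}
|f_k|\le|f|,\qquad|f-f_k|\le2\gamma_k.
\end{equation}
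The \emph{transcript} of the run lists the stage, candidate number and sign of each update. There are at most $(2pn_0+1)^{\beta/\gamma_k^2}$ transcripts. For a fixed transcript, $f_k(s,\cdot)$ is determined by the candidates of stages up to $s$. It depends neither on $Z$ nor on the choice made at stage $s$.

\emph{Step 3: Chaining.} Fix $I$, $k$, and transcripts at levels $k-1$ and $k$. Let $\Delta=f_k^2-f_{k-1}^2$ and $\Delta_s=\Delta(s,H_{j_s})$. All sums over $s$ below are restricted to $j_s\in I$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$, valid for all real $x$, shows by successive conditioning that
\[\E\exp\Big(\lambda\sum_s(\Delta_s-\E_s\Delta)-\frac{\lambda^2}2\sum_s(\Delta_s^2+\E_s\Delta^2)\Big)\le1\qquad(\lambda\in\R).\]
Take $\lambda=\pm\lambda_k$ with $\lambda_k=\eps/(288h\gamma_k^2)$. Apply Markov's inequality and a union bound over $I$, $k$ and the transcripts, noting that $\beta/\gamma_k^2\ge1$. With probability at least $1-\delta/(4p)$, all of them satisfy
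\[\Big|\sum_s(\Delta_s-\E_s\Delta)\Big|\le\frac{\lambda_k}2\sum_s(\Delta_s^2+\E_s\Delta^2)+\frac{C\beta\ell}{\gamma_k^2\lambda_k}.\]
For the transcripts produced by $Z$, \eqref{eq:soft} gives $\Delta^2\le144\gamma_k^2f^2$. Put $Q=\sum_sf(s,H_{j_s})^2$ and $\bar Q=\sum_s\E_sf^2$. The right side above is then at most $\eps(Q+\bar Q)/(4h)+C\beta h\ell/\eps$. Moreover, $0\le f^2-f_h^2\le4h/p$. Summing over $k$ yields
\[|Q-\bar Q|\le\frac\eps4(Q+\bar Q)+\frac{C\ell^5}\eps.\]
It follows that $|Q-\bar Q|\le\eps\bar Q+C\ell^5/\eps$. Together with \eqref{eq:cand}, this proves the estimate for the class.
\end{proof}

\subsection{Proof of Lemma \ref{lem:stab}}
We first extend \eqref{eq:rip} to traceless complex sequences. Let $|Z|_I^2$ denote its right side, and note that $|\cdot|_I$ is a norm. Splitting into Hermitian and anti-Hermitian parts and polarizing gives
\begin{align}
\sum_{j\in I}|\tr(H_jZ_j)|^2&\le2\nu\sum_{j\in I}\|Z_j\|_F^2+\frac{2\Lambda}\eps N(Z)^2,\label{eq:upper}\\
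\Big|\sum_{j\in I}\big(\tr(H_jZ_j)\tr(H_jZ'_j)-\nu\tr(Z_jZ'_j)\big)\Big|&\le8|Z|_I|Z'|_I.\label{eq:bilinear}
\end{align}

\begin{proof}
Suppose first that $w\in\cT$ satisfies $\|W_j(w)^{\pm1}\|\le2$ for all $j$. Let $\vartheta=w/\sqrt m$, so $\|\vartheta\|^2\le2R^2/m\le1$, and let $N=N((X_j)_j)$. We have $\|X_j\|_1\le4$ and $X_{j-1}=e^{-i\vartheta_jH_j}X_je^{i\vartheta_jH_j}$. Hence
\[\|X_j-X_{j-1}-i\vartheta_j[H_j,X_j]\|_1\le C|\vartheta_j|^2.\]
For any matrix $B$ with $\|B\|\le1$, we have $\tr(B[H_j,X_j])=\tr(H_jZ_j)$ with $Z_j=[X_j,B]$. This sequence is traceless, and it satisfies $\|Z_j\|_F\le8$ and $N(Z)\le2N$. Sum over $j\in I_k$, apply the Cauchy--Schwarz inequality and \eqref{eq:upper}, and take the supremum over $B$. This gives the local estimate
\[\|X_k-X_{\pi(k)}\|_1^2\le C\Big(\sum_{j\in I_k}|\vartheta_j|^2\Big)\Big(\nu|I_k|+1+\frac\Lambda\eps N^2\Big).\]
Summing over $k$ and using the second property of the blocks,
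\[N^2\le1+\frac{CR^2}m\Big(m+h+\frac{h\Lambda}\eps N^2\Big).\]
By \eqref{eq:width}, the coefficient of $N^2$ on the right is at most $1/2$, and $h\le m$. This proves (2).

It follows that $|(X_j)_j|_I^2\le C\eps m$ for every $I$. Recall that $\tr(G_jX)=\tr(H_jX_j)$, so \eqref{eq:upper} gives $\|\cA(w)X\|\le C$. If $X'$ is another traceless matrix with $\|X'\|_1\le1$, then $\tr(X_jX'_j)=\tr(XX')$. Thus \eqref{eq:bilinear} with $I=[k]$ gives
\[\Big|\tr\Big(X'\big(\cK_k(w)X-\tfrac kpX\big)\Big)\Big|\le C\eps.\]
Also $|\tr(X'\cJ_k(w)a)|\le\|a\|\|\cA(w)X'\|\le C\|a\|$. A traceless matrix $Y$ satisfies $\|Y\|\le2\sup_{X'}|\tr(X'Y)|$, because removing the trace of a test matrix at most doubles its trace norm. This proves (3) and the last two bounds in (1), with constants independent of $c_0$.

It remains to verify the bound on $W_j^{\pm1}$. Write $w=x+iy$ with $x,y$ real, and follow the segment $x+isy$, $0\le s\le1$. At $s=0$ all $W_j$ are unitary. As long as $\max_j\|W_j^{\pm1}\|\le2$, equation \eqref{eq:deriv} and the bound on $\cJ_j$ imply $\|W_j^{\pm1}\|\le e^{C\|y\|}$. This is at most $3/2$ if $c_0$ is small. By continuity, the bound holds along the whole segment.
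\end{proof}

\subsection{The recursion formula}
From now on we assume the conclusions of Lemma \ref{lem:stab}, with $R\ge4$ and $\eps\le c$. We repeatedly use Cauchy's estimates. If a holomorphic map $F$ into a normed space is bounded by $A$ on the ball of radius $\varrho$ about $w$, then for $\|a\|\le\varrho/2$,
\[\|DF(w)[a]\|\le A\|a\|/\varrho,\qquad\|F(w+a)-F(w)-DF(w)[a]\|\le2A\|a\|^2/\varrho^2.\]
The next lemma is the counterpart of the residual recursion in \cite{xu}. It also bounds the derivative of the remainder.

\begin{lemma}\label{lem:rec}
Let $0<\eta\le\eps$ and $w^+=w-\eta\nabla E(w)$. For real $w$ with $\|w\|\le R-3$ and all $k\in[p]$,
\begin{equation}\label{eq:rec}
W_k(w^+)=\Big(I+i\eta\tfrac kp\Omega(w)+\eta F_k(w)\Big)W_k(w),
\end{equation}
where $\|F_k(w)\|\le C\eps$ and $\|DF_k(w)[a]\|\le C\eps\|a\|$. Moreover,
\begin{equation}\label{eq:descent}
E(w^+)\le E(w)-\frac\eta2\|\nabla E(w)\|^2,\qquad\|\nabla E(w)\|\ge\|(M-E(w))\psi(w)\|.
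\end{equation}
\end{lemma}

\begin{proof}
On $\cT$, the matrix $\Omega$ is traceless with $\|\Omega\|_1\le8$, so $\|\nabla E\|\le C$. Let \eqref{eq:rec} define $F_k$, which is then holomorphic. If $\|\mathrm{Re}\,w\|<R-1$ and $\|\mathrm{Im}\,w\|<c_0/2$, then \eqref{eq:deriv} and Cauchy's estimates give
\[\|W_k(w^+)-(I+i\eta\cK_k(w)\Omega(w))W_k(w)\|\le C\eta^2.\]
By Lemma \ref{lem:stab}(3), $\|F_k\|\le C(\eps+\eta)\le C\eps$ on this smaller set. Cauchy's estimates then bound $DF_k$. Applied to $\nabla E$, they also give $\|\nabla^2E\|\le C$ on the real ball of radius $R-2$, which yields the first part of \eqref{eq:descent}.

For real $w$ and $z\perp\psi(w)$, the matrix $X_z=i(z\psi^*-\psi z^*)$ is traceless and Hermitian, with $\|X_z\|_1=2\|z\|$ and $\|X_z\|_F^2=2\|z\|^2$. Hence
\begin{equation}\label{eq:lower}
\|\cA(w)X_z\|^2=\tr(X_z\cK_p(w)X_z)\ge(2-C\eps)\|z\|^2\ge\|z\|^2.
\end{equation}
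Since $\Omega=X_z$ for $z=(M-E)\psi$, the second part follows.
\end{proof}

We also need a direction in which the initial overlap with a given vector changes at a constant rate.

\begin{lemma}\label{lem:dir}
There is a universal $r_0\in(0,1)$ with the following property. For every unit vector $v\in\C^d$, there are a unit vector $e\in\R^p$ and a complex number $\varsigma$ with $|\varsigma|=1$ such that
\[\mathrm{Re}\big(\varsigma\langle v,D\psi(w)[e]\rangle\big)\ge1/4\quad\text{for all real $w$ with }\|w\|\le r_0.\]
\end{lemma}

\begin{proof}
Changing the phase of $v$, we may assume $\langle v,\psi^0\rangle\ge0$. In a two-dimensional subspace containing both vectors, take the reflection that sends $\psi^0$ to $v$, and extend it by zero. This gives a traceless Hermitian $X$ with nonzero eigenvalues $\pm1$ and $X\psi^0=v$. By Lemma \ref{lem:stab}(3), $1\le\|\cA(0)X\|\le2$. Let $e=\cA(0)X/\|\cA(0)X\|$. Then
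\[\mathrm{Re}\big(i\langle v,D\psi(0)[e]\rangle\big)=\frac{\mathrm{Re}\langle v,(\cK_p(0)X)\psi^0\rangle}{\|\cA(0)X\|}\ge\frac{1-C\eps}2.\]
The map $w\mapsto D\psi(w)[e]$ is bounded by $C$ on $\cT$, hence $C$-Lipschitz on the real unit ball. It remains to choose $r_0$ small.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gd}}

\textbf{Proof Sketch:} After rescaling the state, \eqref{eq:rec} becomes a perturbed power iteration $x_{t+1}\approx(I-\eta M)x_t$. The norm of $x_t$ decays at a rate equal to the current energy, and it is at least $|\langle v,x_t\rangle|$ for a ground state $v$. It therefore suffices to show that $\langle v,x_{t_*}\rangle$ is not extremely small. We do so by bounding from below its derivative with respect to the starting point.

\begin{proof}
Set $\eps=cT^{-3}$ and $R=2\sqrt T+8$. The hypotheses give $\eta\le\eps$ and \eqref{eq:width}. We work on the event of Lemma \ref{lem:rip}.

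The energies and the increments of GD are determined by $(H_1,\dots,H_p,\psi^0)$ evaluated at its starting point. By Assumption \ref{as:main}(2), their law does not change if we start from an independent point $w(0)$ that is uniform in the ball $\|w\|\le r_0$. We analyze this version. Write $E_t=E(w(t))$ and $\psi_t=\psi(w(t))$, and note that $\eta t_*\le2T$.

\emph{Step 1: The iterates stay in the ball.} By \eqref{eq:descent}, $E_0\le1$ and induction, the energies are non-increasing for $t\le t_*$, and
\begin{equation}\label{eq:move}
\|w(t)-w(0)\|\le\Big(\eta t\sum_{s<t}\eta\|\nabla E(w(s))\|^2\Big)^{1/2}\le2\sqrt T.
\end{equation}
This holds for every starting point in the ball of radius $r_0$.

\emph{Step 2: Rescaling.} Put $b_t=\prod_{s<t}(1+\eta E_s)^{-1}$ and $x_t=b_t\psi_t$. Then $b_t=\|x_t\|$ is non-increasing. Since $i\Omega\psi=-(M-E)\psi$, equation \eqref{eq:rec} with $k=p$ gives
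\begin{equation}\label{eq:lift}
x_{t+1}=\big(I-\eta M+\eta\widetilde F(w(t))\big)x_t,\qquad\widetilde F=\frac{F_p+\eta EM}{1+\eta E}.
\end{equation}
Both $\widetilde F$ and its derivative have norm at most $C\eps$ along the trajectory.

\emph{Step 3: Sensitivity to the starting point.} Fix a unit vector $v\in\ker M$, and take $e$ and $\varsigma$ from Lemma \ref{lem:dir}. A dot denotes the derivative with respect to $w(0)$ in the direction $e$. Define
\[\xi_t=\|\dot x_t\|,\qquad\chi_t=b_t\max_k\|\dot W_k\|,\qquad\omega_t=b_t\|\dot w(t)\|,\]
where $W_k$, and $\Omega$ below, are evaluated at $w(t)$. Initially $\omega_0=1$ and $\xi_0,\chi_0\le C$. Since $\psi_t=x_t/\|x_t\|$, we have $b_t\|\dot\psi_t\|\le\xi_t$, and hence $b_t\|\dot\Omega\|_1\le4\xi_t$.

Differentiating \eqref{eq:lift} gives
\begin{equation}\label{eq:xi}
\|\dot x_{t+1}-(I-\eta M)\dot x_t\|\le C\eta\eps(\xi_t+\omega_t).
\end{equation}
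The factor in parentheses in \eqref{eq:rec} is unitary, so differentiating \eqref{eq:rec} gives
\begin{equation}\label{eq:chi}
\chi_{t+1}\le\chi_t+C\eta(\xi_t+\eps\omega_t).
\end{equation}
For $\omega_t$, write $\partial_jE=\tr(H_j\Omega_j)/\sqrt m$ with $\Omega_j=W_j^{-1}\Omega W_j$. By Lemma \ref{lem:stab}(2), the holomorphic map $w\mapsto(\Omega_j(w))_j$ has $N$-norm at most $CR$ on $\cT$. Therefore $N((\dot\Omega_j)_j)\le CR\|\dot w(t)\|$. The product rule also gives $b_t\|\dot\Omega_j\|_F\le C(\xi_t+\chi_t)$. Apply \eqref{eq:upper} to $(\dot\Omega_j)_j$, use $\Lambda R^2/(\eps m)\le\eps$, and differentiate \eqref{eq:gd}. We obtain
\begin{equation}\label{eq:omega}
\omega_{t+1}\le\omega_t+C\eta(\xi_t+\chi_t+\sqrt\eps\,\omega_t).
\end{equation}

Let $\xi,\chi,\omega$ be the maxima of these sequences over $t\le t_*$. Summing \eqref{eq:xi}--\eqref{eq:omega}, with $\|I-\eta M\|\le1$, yields
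\[\xi\le C+C\eps T(\xi+\omega),\quad\chi\le C+CT(\xi+\eps\omega),\quad\omega\le1+CT(\xi+\chi+\sqrt\eps\,\omega).\]
Because $\eps T^3$ is a small constant, the last two inequalities imply $\omega\le CT^2(1+\xi)$. The first then gives $\xi\le C$, and so $\omega\le CT^2$. Since $Mv=0$, \eqref{eq:xi} now shows that
\[|\langle v,\dot x_{t_*}\rangle-\langle v,\dot x_0\rangle|\le C\eps T^3\le1/8.\]
Combined with Lemma \ref{lem:dir}, this gives $\mathrm{Re}(\varsigma\langle v,\dot x_{t_*}\rangle)\ge1/8$ for every starting point in the ball of radius $r_0$.

\emph{Step 4: Proof of (1).} Let $\zeta=\delta r_0/(32\sqrt p)$. By Lemma \ref{lem:chord}, with probability at least $1-\delta/2$ over $w(0)$, we have $b_{t_*}\ge|\langle v,x_{t_*}\rangle|\ge\zeta$. As the energies are non-increasing,
\[\frac T2E_{t_*}\le\sum_{s<t_*}\log(1+\eta E_s)=\log\frac1{b_{t_*}}\le\log\frac1\zeta\le C\ell.\]

\emph{Step 5: Proof of (2).} If $T\ge C\kappa\ell$, then $E_{t_*}\le1/(2\kappa)$. Since $M^2\succeq M/\kappa$, any state with $E\le1/(2\kappa)$ satisfies
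\[\|(M-E)\psi\|^2=\langle\psi,M^2\psi\rangle-E^2\ge E/(2\kappa).\]
Thus, for $t\ge t_*$ and as long as the iterates have norm at most $R-3$, \eqref{eq:descent} gives
\[E_{t+1}\le\Big(1-\frac\eta{4\kappa}\Big)E_t,\qquad\|w(t+1)-w(t)\|\le4\sqrt{2\kappa}\big(\sqrt{E_t}-\sqrt{E_{t+1}}\big).\]
The second bound follows from $\eta\|\nabla E\|\le2(E_t-E_{t+1})/\|\nabla E\|$, and it is trivial if $E_t=0$. The total movement after time $t_*$ is therefore at most $4$. With \eqref{eq:move}, this gives $\|w(t)\|\le1+2\sqrt T+4=R-3$, so by induction the bounds hold for all $t\ge t_*$. The trajectory has finite length, and its limit has energy zero.
\end{proof}

For Remark \ref{rem:overlap}, suppose that $|\langle v,\psi^0\rangle|\ge\alpha$. Start at $w(0)=0$ and take $\eta\le\eps=c\alpha/T$. Then \eqref{eq:lift} directly gives $|\langle v,x_{t_*}\rangle|\ge\alpha-C\eps T\ge\alpha/2$. Step 3 is not needed, and Steps 4 and 5 apply with $\zeta=\alpha/2$.

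\section{Proof of Section \ref{sec:ngd}}

\subsection{Proof of Theorem \ref{thm:ngd}}
\begin{proof}
Take $\eps=c$ and $R=C\sqrt{\ell\log(2\kappa\ell)}$, so that \eqref{eq:width} holds. As before, we work on the event of Lemma \ref{lem:rip} and start from a uniform point of the ball of radius $r_0$. Fix a unit vector $v\in\ker M$. By Lemmas \ref{lem:dir} and \ref{lem:chord}, with probability at least $1-\delta/2$ the initial state $\psi_0$ satisfies $|\langle v,\psi_0\rangle|\ge\zeta=\delta r_0/(32\sqrt p)$.

For $z\perp\psi$, equation \eqref{eq:deriv} gives $J^Tz=\frac12\cA(w)X_z$. By \eqref{eq:lower}, $JJ^T\succeq\frac14I$ on the real ball of radius $R-3$. In this ball the vector field \eqref{eq:ngd} is smooth, and
\[Jw'=-u,\qquad\|w'\|\le2\|u\|.\]
The first identity says that $\rho'=-(M\rho+\rho M-2E\rho)$. Hence, until the flow leaves the ball, the state equals $e^{-tM}\psi_0/\|e^{-tM}\psi_0\|$ up to a phase.

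We bound the length of this explicit curve. Along it, $\|e^{-tM}\psi_0\|\ge\zeta$ and
\[E=-\frac{d}{dt}\log\|e^{-tM}\psi_0\|,\qquad E'=-2\|u\|^2,\qquad\|u\|^2\le E\le\zeta^{-2}e^{-2t/\kappa}.\]
Integration by parts gives
\[\int_0^\infty2(1+t)\|u\|^2dt=E(0)+\int_0^\infty E\,dt\le1+\log(1/\zeta).\]
Let $T_1=\kappa\log(\kappa/\zeta)$. Use the Cauchy--Schwarz inequality on $[0,T_1]$ and the exponential bound on $[T_1,\infty)$. This yields
\[\int_0^\infty\|u\|\,dt\le\sqrt{(1+\log(1/\zeta))\log(1+T_1)}+1\le C\sqrt{\ell\log(2\kappa\ell)}.\]
If the constant in $R$ is large enough, the flow never leaves the ball. It has finite length, so it converges, and the bound $E\le\zeta^{-2}e^{-2t/\kappa}$ is the stated rate.
\end{proof}

\section{Proof of Section \ref{sec:lie}}

In this section $m=p$ and $w$ is real. We subtract a multiple of the identity so that $M\in\fg$, and we still have $\|M\|\le1$. Equip $\fg$ with the inner product $\langle X,Y\rangle=\tr(XY)/d$ and write $|X|=\|X\|_F/\sqrt d$. Then $\cQ$ is an orthonormal basis, conjugation by $\mathcal G$ is an isometry, and $K\le D$. Since $\|Y\|\le\sqrt D|Y|$ on $\fg$, we have
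\begin{equation}\label{eq:bracket}
|[X,Y]|\le2\sqrt D|X||Y|.
\end{equation}

\subsection{Stability of the Gram matrix}
\begin{lemma}\label{lem:liegram}
Let $R\ge1$ and $p\ge CD^{12}R^2/\delta$. With probability at least $1-\delta/3$, for all $\|w\|\le R$ and $Y\in\fg$,
\[\frac1p\sum_{j=1}^p\langle G_j(w),Y\rangle^2\ge\frac{|Y|^2}{64D^2}.\]
\end{lemma}

\begin{proof}
Form a graph on $\cQ$ by joining $Q$ to $Q'\propto P_kQ$ whenever $P_k$ anticommutes with $Q$. Every component contains a generator, and its span is invariant under $\mathcal G$. The projector $\Pi_{P_k}$ sends $Q\otimes Q$ to $\frac12(Q\otimes Q+Q'\otimes Q')$ in the anticommuting case and fixes it otherwise. Thus, on the span of the $Q\otimes Q$, the operator $\sum_k(I-\Pi_{P_k})$ is half the graph Laplacian. Its nonzero eigenvalues are at least $1/(2D^2)$. Indeed, a unit vector of mean zero on a component has two entries differing by at least $D^{-1/2}$, and they are joined by a path of length at most $D$.

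By Lemma \ref{lem:proj}, there is $\tau\le CD^6$ such that \eqref{eq:twirl} is a convex combination of the $Q\otimes Q$ with weight at least $1/(2D)$ on every $Q$ in the component of $P_j$. View $H_j$ as a unit vector in $\R^D$, and let $S_j$ be the expectation of $H_jH_j^T$ given the first $j-\tau$ angles. Then $S_j$ dominates $1/(2D)$ times the projector onto the span of that component. So any $K$ consecutive matrices $S_j$ with $j>\tau$ sum to at least $I/(2D)$.

Let $L$ be the smallest multiple of $K$ with $L\ge768\tau D^4/\delta$. Cut $[p]$ into blocks of length $L$, and discard the first block and any incomplete one. The matrices $H_jH_j^T-S_j$ have Frobenius norm at most $2$, and they are orthogonal in $L^2$ when their indices differ by at least $\tau$. Their sum over a block $I$ therefore has second moment at most $8\tau L$. By Chebyshev's inequality, with probability at least $1-\delta/6$,
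\begin{equation}\label{eq:goodblock}
\sum_{j\in I}\langle H_j,Y\rangle^2\ge\frac{L|Y|^2}{4D^2}\quad\text{for all }Y\in\fg.
\end{equation}
By Markov's inequality, with probability at least $1-\delta/3$ at least half of the blocks satisfy \eqref{eq:goodblock}. They cover at least $p/4$ indices.

Let $I=(k,k+L]$ be such a block. For $j\in I$, only the gates inside $I$ separate $W_k^*G_jW_k$ from $H_j$. Hence
\[|W_k^*G_jW_k-H_j|\le\frac2{\sqrt p}\sum_{s\in I}|w_s|\le2R\sqrt{L/p}\le\frac1{4D}.\]
Apply \eqref{eq:goodblock} to $W_k^*YW_k$. The triangle inequality gives $\sum_{j\in I}\langle G_j,Y\rangle^2\ge L|Y|^2/(16D^2)$. Summing over these blocks completes the proof.
\end{proof}

\subsection{Approximate second-order stationary points}
For $M,X\in\fg$, define
\[q_{M,X}(Y)=\tr([M,Y][X,Y])/d,\qquad\Gamma(M,X)=\langle M,X\rangle-\inf_{V\in\mathcal G}\langle M,VXV^*\rangle.\]

\begin{lemma}\label{lem:saddle}
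Let $|M|\le1$, $|X|\le\sqrt D$ and $\epsilon_1>0$. If $|[M,X]|\le\epsilon_1$ and $q_{M,X}(Y)\ge-\epsilon_1|Y|^2$ for all $Y\in\fg$, then $\Gamma(M,X)\le CD^5\epsilon_1^{1/4}$.
\end{lemma}

\begin{proof}
Since $\Gamma\le2\sqrt D$, we may assume $D^5\epsilon_1^{1/4}\le c$. For $Y=\sum_Qy_QQ$,
\[\|\mathrm{ad}\,Y\|_F^2=\sum_{Q\in\cQ}|[Y,Q]|^2=4\sum_{Q\in\cQ}y_Q^2\,\#\{Q'\in\cQ:QQ'=-Q'Q\}.\]
Thus the center of $\fg$ is spanned by the strings that commute with all of $\cQ$, and $\|\mathrm{ad}\,Y\|_F\ge2|Y|$ on its orthogonal complement, the semisimple part. Central components affect neither the commutators nor $\Gamma$, so we may assume that $\fg$ is semisimple. We regard the roots of a Cartan subalgebra as the real eigenvalues of $\mathrm{ad}$. Every root is, up to sign, a sum of at most $D$ simple roots $\alpha_i$. Hence, for $Y$ in a Cartan subalgebra,
\begin{equation}\label{eq:roots}
|Y|\le\Big(\sum_\alpha\alpha(Y)^2\Big)^{1/2}\le D^2\max_i|\alpha_i(Y)|.
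\end{equation}

We first move to a commuting pair. Choose a Cartan subalgebra containing $M$ and simple roots with $\alpha_i(M)\ge0$. Define $M'$ in it by $\alpha_i(M')=\alpha_i(M)$ if $\alpha_i(M)\ge\sqrt{\epsilon_1}$, and $\alpha_i(M')=0$ otherwise. By \eqref{eq:roots}, $|M-M'|\le D^2\sqrt{\epsilon_1}$. Every root with $\alpha(M')\ne0$ has $|\alpha(M)|\ge\sqrt{\epsilon_1}$. So the orthogonal projection $X'$ of $X$ onto the centralizer of $M'$ satisfies
\[|X-X'|\le|[M,X]|/\sqrt{\epsilon_1}\le\sqrt{\epsilon_1}.\]
By \eqref{eq:bracket}, $q_{M',X'}(Y)\ge-s^2|Y|^2$ for all $Y$, with $s=CD^2\epsilon_1^{1/4}$.

Now take a Cartan subalgebra containing both $M'$ and $X'$. On the real root plane of $\alpha$, we have $q_{M',X'}(Y)=-\alpha(M')\alpha(X')|Y|^2$. Thus $\alpha(M')\alpha(X')\le s^2$ for every root. Choose new simple roots with $\alpha_i(M')\ge\alpha_i(X')$ for all $i$. These two inequalities force $\alpha_i(M')\ge-s$ and $\alpha_i(X')\le s$. Let $Y_0$ be the element with $\alpha_i(Y_0)=s$ for all $i$, so $|Y_0|\le D^2s$. Then $M'+Y_0$ and $-(X'-Y_0)$ lie in the same closed Weyl chamber, and Lemma \ref{lem:kostant} gives $\Gamma(M'+Y_0,X'-Y_0)=0$.

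Finally, $\Gamma$ is $2|X|$-Lipschitz in $M$ and $2|M|$-Lipschitz in $X$. Both arguments have moved by at most $CD^4\epsilon_1^{1/4}\le1$, which proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lie}}
\begin{proof}
Every partial derivative of order $k$ of the energy with respect to the angles is at most $2^k$ in absolute value. Since $\sum_j|a_j|/\sqrt p\le\|a\|$, the $k$-th derivative of $E$ with respect to $w$ has norm at most $2^k$ on all of $\R^p$. Let $\epsilon_0=c\gamma^8D^{-46}$. By Lemma \ref{lem:pgd}, with probability at least $1-\delta/3$, one of the first $\tO(\epsilon_0^{-2})$ iterates satisfies
\begin{equation}\label{eq:sosp}
\|\nabla E(w)\|\le\epsilon_0,\qquad\nabla^2E(w)\succeq-\sqrt{8\epsilon_0}\,I.
\end{equation}
Each step has expected length at most $\eta(2+r)$. By Markov's inequality, with probability at least $1-\delta/3$ all these iterates lie in a ball of radius $R=\tO(\epsilon_0^{-2}/\delta)$ about the origin. As $R$ depends on $p$ only through powers of $\log p$, the hypothesis on $p$ allows us to apply Lemma \ref{lem:liegram}. We work on the intersection of the three events and fix an iterate $w$ satisfying \eqref{eq:sosp}.

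Let $X(w)=\sum_{Q\in\cQ}\tr(Q\rho(w))Q$. Then $|X|\le\sqrt D$, $X(w)=W_pX(0)W_p^*$ and $E=\langle M,X\rangle$. Hence $E-E_*=\Gamma(M,X)$. By \eqref{eq:deriv},
\[DE(w)[a]=\langle\cJ_p(w)a,\,i[M,X]\rangle.\]
By Lemma \ref{lem:liegram}, every unit $Y\in\fg$ equals $\cJ_p(w)a$ for some $a$ with $\|a\|\le8D$. It follows that $|[M,X]|\le8D\epsilon_0$. Differentiating once more along the same $a$ gives
\[D^2E(w)[a,a]=q_{M,X}(Y)+\langle Y_1,i[M,X]\rangle,\qquad Y_1=\frac{-i}{\sqrt p}\sum_ja_j[\cJ_j(w)a,G_j].\]
Here $|Y_1|\le2\|a\|^2$, because $\|\cJ_j(w)a\|\le\|a\|$. So \eqref{eq:sosp} implies the hypotheses of Lemma \ref{lem:saddle} with $\epsilon_1=CD^3\sqrt{\epsilon_0}$. We conclude that $E-E_*\le CD^{23/4}\epsilon_0^{1/8}\le\gamma$.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[\cite{bcl}]\label{lem:bcl}
For $q\ge2$, the Schatten norm satisfies
\[\tfrac12\big(\|S+A\|_q^2+\|S-A\|_q^2\big)\le\|S\|_q^2+(q-1)\|A\|_q^2.\]
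Consequently, $\varphi=\frac12\|\cdot\|_q^2$ satisfies $\varphi(S+A)\le\varphi(S)+D\varphi(S)[A]+\frac{q-1}2\|A\|_q^2$.
\end{lemma}

\begin{lemma}[Spectral gap of local random circuits, the case $t=2$ of \cite{bhh}]\label{lem:bhh}
With the notation in the proof of Lemma \ref{lem:examples}, $\|\frac1{n-1}\sum_{k<n}\Pi_{k,k+1}-\Pi\|\le1-c/n$. Hence $\sum_{k<n}(I-\Pi_{k,k+1})\succeq c(I-\Pi)$.
\end{lemma}

\begin{lemma}[\cite{jin}]\label{lem:pgd}
Let $f:\R^p\to[-1,1]$ have a $4$-Lipschitz gradient and an $8$-Lipschitz Hessian, and let $\epsilon_0,\delta\in(0,1)$. There are $\eta=\widetilde\Theta(1)$ and $r=\widetilde\Theta(\epsilon_0)$ such that, with probability at least $1-\delta$, the iteration \eqref{eq:pgd} for $f$ visits a point with $\|\nabla f\|\le\epsilon_0$ and $\nabla^2f\succeq-\sqrt{8\epsilon_0}\,I$ within $\tO(\epsilon_0^{-2})$ steps. The hidden factors are polylogarithmic in $p$, $1/\epsilon_0$ and $1/\delta$.
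\end{lemma}

\begin{lemma}[\cite{kostant}]\label{lem:kostant}
In the Lie algebra of a compact connected group, with an invariant inner product, let $X$ belong to a Cartan subalgebra. The orthogonal projection of the adjoint orbit of $X$ onto that subalgebra is the convex hull of the Weyl orbit of $X$. In particular, if $M$ and $-X$ lie in the same closed Weyl chamber, then $X$ minimizes $\langle M,\cdot\rangle$ over its adjoint orbit.
\end{lemma}

\begin{lemma}\label{lem:proj}
Let $\Pi_1,\dots,\Pi_K$ be orthogonal projectors whose ranges contain that of an orthogonal projector $\Pi$. If $\sum_k(I-\Pi_k)\succeq g(I-\Pi)$ with $0<g\le1$, then $\|\Pi_K\cdots\Pi_1-\Pi\|^2\le1-g/K^2$.
\end{lemma}

\begin{proof}
Take a unit vector $x_0\in\ker\Pi$, and let $x_k=\Pi_kx_{k-1}$. By Pythagoras' theorem, $s:=1-\|x_K\|^2=\sum_k\|x_k-x_{k-1}\|^2$. Since $x_k$ lies in the range of $\Pi_k$, we have $\|(I-\Pi_k)x_0\|^2\le\|x_0-x_k\|^2\le Ks$. Summing over $k$ gives $g\le K^2s$.
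\end{proof}

\begin{lemma}\label{lem:chord}
Let $w$ be uniform in the ball of radius $r_0$ in $\R^p$, and let $f$ be a complex-valued $C^1$ function on this ball. Suppose that $\mathrm{Re}(\varsigma\,Df[e])\ge1/8$ throughout the ball, for a unit vector $e$ and $|\varsigma|=1$. Then $\mathbb P(|f(w)|<\zeta)\le16\zeta\sqrt p/r_0$ for all $\zeta>0$.
\end{lemma}

\begin{proof}
On each chord parallel to $e$, the function $\mathrm{Re}(\varsigma f)$ increases at rate at least $1/8$. So the set where $|f|<\zeta$ has length at most $16\zeta$ on that chord. The ratio of the volumes of the balls of radius $r_0$ in $\R^{p-1}$ and $\R^p$ is at most $\sqrt p/r_0$, and Fubini's theorem finishes the proof.
\end{proof}

\end{document}
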